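# Near-Optimal Regret for Hierarchical Inference with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hierarchical Inference (HI), a small device uses the confidence of its local model to decide which samples to send to a larger remote model. It learns whether offloading was worthwhile only when it offloads. Known algorithms that compete with the best confidence threshold under adversarial losses keep a weight for each candidate threshold, and they need about $\sqrt T$ weights to reach regret of order $\sqrt T$ in $T$ rounds. We show that exponentially less memory suffices. For i.i.d. confidence values with an arbitrary unknown distribution and oblivious adversarial losses, we obtain $O(\sqrt T\log^3T)$ regret with $O(\log^3T)$ words of memory and $O(\log^3T)$ operations per round. For arbitrary sequences of $b$-bit confidence values, a simpler algorithm has regret at most $(3b+4)\sqrt T$ and keeps $O(b\log T)$ counters. The $\sqrt T$ rate is optimal even with unlimited memory and full feedback. By comparison, generic low-memory expert algorithms give a $T^{2/3}$ bound, even with full feedback. Finally, an adversary that can inspect the memory forces $\Omega(T/S)$ regret on every $S$-bit algorithm, so the memory needed against the two kinds of adversary differs exponentially.

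**CCS CONCEPTS:** • Theory of computation → Online learning algorithms; Streaming models.

**KEYWORDS:** Hierarchical Inference, Online Learning, Bounded Memory, Apple Tasting

## 1 INTRODUCTION

An HI system runs a compact Deep Learning (DL) model on an end device and a more accurate model on a server. For each sample, the device computes a local inference and a confidence value. It then either accepts the inference and risks an error, or pays to offload the sample. The HI Learning (HIL) problem [1, 11] asks for a policy whose cumulative loss approaches that of the best rule of the form "offload when the confidence is below $\theta$".

Such a policy shares a sensor or microcontroller with the local model, so its footprint matters alongside its regret. Al-Atat, Datta, Moharir, and Champati [1] made both objectives explicit. Their Hedge-HI algorithm treats each observed confidence value as an expert. Their Hedge-HI-Restart algorithm stops adding experts after about $\sqrt T$ rounds, and its $\tilde O(T^{2/3})$ regret bound assumes that an optimal threshold is itself observed with fixed positive probability. Better regret bounds are available [5, 6, 14], but those algorithms also store a table indexed by thresholds or confidence values.

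The table appears hard to avoid. Restricting attention to $n$ thresholds can cost order $T/n$, and competing with $n$ general experts in space $S$ costs order $\sqrt{nT/S}$, up to logarithms [12, 15]. Balancing the two terms gives $T^{2/3}/S^{1/3}$, which reaches $\sqrt T$ only at $S\approx\sqrt T$. This suggests that a small device must give up either regret or memory. We prove that, up to logarithmic factors, it need give up neither. Our contributions are as follows.

– We propose Toll-HI for $b$-bit confidence values. On every fixed sequence of confidence values and losses, it has regret at most $(3b+4)\sqrt T$. It uses $O(b\log T)$ words, and as many operations per round (Theorem 1).

– Our main result removes the dependence on precision in the model of [1]. Toll-HI-Grid has $O(\sqrt T\log^3T)$ regret with $O(\log^3T)$ words and operations per round (Theorem 2). It assumes nothing about the distribution of the confidence values, and it accesses them only through comparisons.

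– We show that an adversary that sees the memory forces $\Omega(T/S)$ regret on every $S$-bit algorithm (Theorem 3).

Our algorithms never estimate the best threshold. They offload on a few intervals, each of which is kept only while it earns enough to pay a toll. Tolls grow geometrically from right to left, which keeps the number of intervals logarithmic. When a toll removes an interval that the best threshold profits from, the intervals to its right have earned enough to make up the loss.

## 2 RELATED WORKS

### 2.1 Hierarchical Inference

Moothedath et al. [11] introduced the HIL problem. Their regret bounds depend on the smallest gap between observed confidence values, and their algorithms take $O(t)$ time in round $t$. Beytur et al. [2] treated multiple devices by discretizing the confidence. The closest work to ours is [1], whose model we adopt. Datta et al. [6] later obtained $O(\sqrt{T\log T})$ regret in fixed dimension for experts generated by i.i.d. cuts, using a version of Hedge with a growing expert set. Chattopadhyay et al. [5] obtained instance-dependent logarithmic regret when accuracy is a fixed increasing function of confidence and offloading costs are i.i.d. One of their policies takes constant time per round, but both store statistics for every confidence value.

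### 2.2 One-Sided Feedback and Limited Memory

**Apple Tasting.** Feedback in HIL is of the apple tasting type [8]. Raman et al. [14] showed that the minimax regret for a class of Littlestone dimension $d$ is $\tilde\Theta(\sqrt{dT})$, using exponential weights. Thresholds on $b$-bit values have $d=b$, and thresholds on the real line have $d=\infty$.

For two actions and no context, Cesa-Bianchi et al. [4] gave the *comparison probing* rule: start the revealing action at a random time, and continue while it has been profitable. We use this rule as a building block. Without tolls, Lemmas 2 and 3 below reduce to their analysis.

**Experts with Limited Memory.** Srinivas et al. [15] initiated the study of memory for prediction with expert advice. Peng and Zhang [13] obtained sublinear space against an oblivious adversary. Peng and Rubinstein [12] obtained the near-optimal regret $\tilde O(\sqrt{nT/S})$ and asked whether structured expert classes allow better trade-offs. Our results answer this affirmatively for thresholds. Limited feedback with limited memory is studied for unstructured experts in [3]. Zuo [16] exploits an order on the actions to reduce feedback, while keeping a weight for each expert.

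Several of our ingredients have precedents. Tracking an item after a random arrival is the sample-and-hold idea [7], and evicting by decrementing counters goes back to [10]. Peng and Zhang [13] keep dependence one-directional by never letting a younger expert evict an older one. We order by position instead, and we adapt their counting argument in Section 7. To our knowledge, the geometric toll and its combination with random rounding are new.

## 3 SYSTEM MODEL

***Decisions and Losses.*** In round $t=1,\dots,T$, the device observes a confidence value $Z_t$ and chooses $\pi_t\in\{0,1\}$. If it accepts the local inference ($\pi_t=0$), it incurs $\Phi_t\in[0,1]$ and observes nothing. If it offloads ($\pi_t=1$), it incurs $\Lambda_t\in[0,1]$ and observes both losses. The *gain* from offloading is $y_t=\Phi_t-\Lambda_t\in[-1,1]$. The horizon $T$ is known.

***Arrivals.*** We consider two models.

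– *Quantized arrivals.* After an order-preserving encoding, $Z_t\in\{0,\dots,2^b-1\}$ with $b\ge1$. The sequence $(Z_t,\Phi_t,\Lambda_t)_{t\le T}$ is arbitrary and fixed in advance.

– *Stochastic arrivals.* The data samples $x_t$ are i.i.d. from an unknown distribution, and $Z_t=g(x_t)\in\mathbb R$. The losses are $(\Phi_t,\Lambda_t)=f_t(x_t)$, where the measurable functions $f_1,\dots,f_T$ are arbitrary and fixed in advance.

The second model covers the setting of [1]. It allows any fixed loss sequence, and it allows $\Phi_t$ to indicate that the two DL models disagree on $x_t$. By conditioning, it also allows any offloading cost process that is independent of the samples and of the algorithm's randomness.

***Regret Minimization.*** A threshold $\theta\in\mathbb R\cup\{\pm\infty\}$ offloads exactly when $Z_t<\theta$. The sample path regret and the expected regret are

$$
r_T(\theta)=\sum_{t=1}^Ty_t\big(\mathbb 1(Z_t<\theta)-\pi_t\big),\qquad R_T=\sup_\theta\mathbb E[r_T(\theta)].\tag{1}
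$$

As in [1], the algorithm decides after seeing $Z_t$ and need not itself follow a threshold.

In both models, every algorithm has worst-case regret $\Omega(\sqrt T)$. Indeed, if the $y_t$ are independent and uniform on $\{\pm\frac12\}$, the algorithm gains zero on average, whereas the better of $\theta=\pm\infty$ gains $\Omega(\sqrt T)$ on average.

***Memory and Time.*** A word holds one confidence value or $O(\log T)$ bits. A comparison, an arithmetic step, or a draw of a Bernoulli, uniform, or Poisson variable counts as one operation. Let

$$\tau=1/\lceil\sqrt T\rceil.$$

Our algorithms round each observed gain down to a multiple of $\tau$. This keeps the gains in $[-1,1]$ and changes $r_T(\theta)$ by at most $\tau T\le\sqrt T$. In the analysis of the algorithms, $y_t$ denotes the rounded gain, and we add $\sqrt T$ at the end.

Notation: $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide logarithmic factors. "Right" means larger and "left" means smaller.

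## 4 SAMPLE PATH ANALYSIS OF PROBING WITH TOLLS

Both algorithms are built from *layers*. A layer is a finite set of *markers* at distinct real sites, and we identify a marker with its site. Each marker has a balance, initially zero. It is *open* when its balance is positive and *closed* otherwise.

A round that enters a layer is offered to some of its markers, from right to left, until one *claims* it. An open marker claims every round offered to it. A closed marker may claim a round at random, and such a claim is called a *probe*. A claimed sample is offloaded, and the claimant's balance $\beta$ becomes $\max(0,\beta+y_t)$.

At the end of every round, each layer collects tolls using a parameter $\kappa\in(0,1]$. It visits its open markers from right to left. If it has collected $c$ so far in this round, the next marker is charged

$$
d(c)=\tau+\tau\lfloor\kappa c/\tau\rfloor,\qquad\text{so that}\qquad\max(\tau,\kappa c)\le d(c)\le\tau+\kappa c.\tag{2}
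$$

The marker pays the smaller of this charge and its balance. Tolls are internal bookkeeping and cause no loss to the device. Every balance is a multiple of $\tau$ in $[0,T]$, so it fits in a word.

**Lemma 1.** *After each collection, a layer has at most $K=1+\ln(T/\tau)/\ln(1+\kappa)$ open markers.*

Proof. A marker that remains open has paid in full. By (2), the first such marker raises $c$ to at least $\tau$, and each later one multiplies $c$ by at least $1+\kappa$. The amount collected is at most the sum of the balances, which is at most $T$. Thus $k$ survivors require $\tau(1+\kappa)^{k-1}\le T$. □

For a marker $w$, let $G(w)$ be the total gain of the rounds it claims, $P(w)$ the total toll it pays, and $Q(w)$ its number of probes.

**Lemma 2.** *We have $0\le P(w)\le G(w)+Q(w)$. The same holds for the totals up to any time.*

Proof. The balance is nonnegative and equals $G(w)-P(w)$ plus the amounts forgiven by truncation at zero. Each forgiven amount is at most $1$. The marker starts closed and is closed after each truncation, so there are at most $Q(w)$ truncations. □

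Next, consider a site $a$, which need not carry a marker. Each algorithm will specify which rounds *reach* $a$. If there is a marker at $a$, these are exactly the rounds offered to it. Let $c_t(a)$ be the toll collected in round $t$ from the markers strictly to the right of $a$, and define

$$
Y(a)=\sum_{t\text{ reaches }a}y_t,\qquad D(a)=\sum_td(c_t(a))\le\tau T+\kappa\sum_{w>a}P(w).\tag{3}
$$

The *ledger* of $a$ lists, for each round $t$ in order, the entry $y_t$ if $t$ reaches $a$, and then, in any case, the entry $-d(c_t(a))$. A round that reaches $a$ is *lasting* if every partial sum of the ledger starting at its entry $y_t$ is positive. Let $\ell(a)$ be the number of lasting rounds.

**Lemma 3.** *On every sample path:*

*(i) $Y(a)\le D(a)+\ell(a)$.*

*(ii) A marker at $a$ that claims a lasting round stays open through the final collection.*

*(iii) If a marker at $a$ declines exactly $M$ lasting rounds, then $Y(a)-G(a)\le D(a)+M+Q(a)$.*

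Proof. Let $S_0=0,S_1,\dots,S_n$ be the partial sums of the ledger, and let $\underline S_k=\min_{i\ge k}S_i$. Then $\underline S_0\le0$. Further, $\underline S_k>\underline S_{k-1}$ holds exactly when $S_i>S_{k-1}$ for all $i\ge k$. Toll entries are negative, so this means that entry $k$ is the gain of a lasting round. In that case $\underline S_{k-1}=S_{k-1}$, and the increase is at most $S_k-S_{k-1}\le1$. Hence $\underline S_k$ is at most the number of lasting rounds among the first $k$ entries. Taking $k=n$ gives (i).

Once the marker claims a lasting round, induction on the entries shows that its balance is at least the partial sum starting at that round. This sum is positive, which gives (ii).

For (iii), let $k$ be the entry of the first lasting round that the marker claims, with $k=n+1$ if there is none. Then $S_{k-1}=\underline S_{k-1}\le M$. The gains listed before entry $k$ therefore total at most $D(a)+M$. By Lemma 2, those among them that the marker claims total at least $-Q(a)$. By (ii), it claims every round listed from entry $k$ onward. □

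## 5 THE TOLL-HI ALGORITHM

### 5.1 Algorithm Design

For quantized arrivals, Toll-HI uses layers $j=0,\dots,b$ and $\kappa=1$. Layer $j$ has a marker at every multiple of $2^j$ in $\{0,\dots,2^b-1\}$, but only the open markers are stored. The confidence value is rounded down more and more coarsely until a marker claims it.

**Algorithm 1: Toll-HI**

```
1: Initialize: no marker is open.
2: for each round t = 1, ..., T do
3:     for j = 0, ..., b, while the round is unclaimed do
4:         Let w be the marker of layer j at site 2^j * floor(Z_t / 2^j).
5:         Draw an independent coin ζ(t,j) ~ Bernoulli(τ).
6:         If w is open or ζ(t,j) = 1, then w claims the round.
7:     end for
8:     If the round is claimed, offload and update the claimant's balance.
       Otherwise, accept the local inference.
9:     Collect tolls in every layer and discard the closed markers.
10: end for
```

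### 5.2 Regret Analysis

**Theorem 1.** *For quantized arrivals, Toll-HI has $R_T\le(3b+4)\sqrt T$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_\theta r_T(\theta)=O\big((b+\log(1/\delta))\sqrt T\big).$$

*It always uses $O(b\log T)$ words and $O(b\log T)$ operations per round.*

Proof. The resource bounds follow from Lemma 1 by keeping each layer in a sorted list.

It suffices to consider $\theta\in\{0,\dots,2^b\}$. Let $\theta_j=2^j\lfloor\theta/2^j\rfloor$, so that $\theta_0=\theta$ and $\theta_{b+1}=0$. We write a subscript $j$ on the quantities of layer $j$. Let $A_j$ be the total gain of the rounds that enter layer $j$ and have $Z_t<\theta_j$, and let $A_{b+1}=0$.

A round counted in $A_j$ has one of three outcomes. It is claimed by a marker $w<\theta_j$ of layer $j$, or it is counted in $A_{j+1}$, or it is declined by the marker at $\theta_{j+1}$. The last outcome is possible only if $\theta_{j+1}=\theta_j-2^j$. Let $X_j=Y_j(\theta_{j+1})-G_j(\theta_{j+1})$ in that case, and let $X_j=0$ if $\theta_{j+1}=\theta_j$. Then

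$$A_j-A_{j+1}=X_j+\sum_{w<\theta_j}G_j(w).$$

The threshold gains $A_0$, and the algorithm gains $\sum_j\sum_wG_j(w)$. Therefore,

$$
r_T(\theta)=\sum_{j=0}^b\Big(X_j-\sum_{w\ge\theta_j}G_j(w)\Big).\tag{4}
$$

If $\theta_{j+1}<\theta_j$, let $M_j$ be the number of lasting rounds declined by the marker at $\theta_{j+1}$ in layer $j$. Otherwise, let $M_j=0$. In the first case, the markers to the right of $\theta_{j+1}$ are exactly those with $w\ge\theta_j$. Lemma 3(iii) and (3) give

$$X_j\le\tau T+\sum_{w\ge\theta_j}P_j(w)+M_j+Q_j(\theta_{j+1}).$$

By Lemma 2, the tolls in this bound cancel against the gains in (4), at the price of the probes. If $\theta_{j+1}=\theta_j$, Lemma 2 bounds the $j$th term of (4) by the number of probes in layer $j$. Every probe needs a coin equal to $1$. Regarding all coins as drawn in advance, we obtain

$$
r_T(\theta)\le(b+1)\tau T+\sum_{t,j}\zeta(t,j)+\sum_{j=0}^bM_j.\tag{5}
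$$

To bound $M_j$, condition on the coins of the earlier layers and on the layer-$j$ coins of all rounds whose site differs from $\theta_{j+1}$. This fixes the rounds entering layer $j$ and the histories of the markers to the right of $\theta_{j+1}$. It therefore fixes the ledger of $\theta_{j+1}$. By Lemma 3(ii), $M_j\ge k$ requires the coins of the first $k$ lasting rounds to be zero, which has conditional probability at most $(1-\tau)^k$. Hence $\mathbb E[M_j]\le1/\tau-1\le\sqrt T$. Each of the three terms in (5) thus has mean at most $(b+1)\sqrt T$. Adding $\sqrt T$ for rounding proves the first bound.

The same tail bound gives $\mathbb E[e^{\tau M_j/2}\mid M_0,\dots,M_{j-1}]\le2$. By Markov's inequality and a union bound over at most $2^{b+1}$ thresholds, with probability at least $1-\delta/2$ we have $\sum_jM_j\le(2/\tau)\ln(2\cdot4^{b+1}/\delta)$ for all $\theta$. Also, $\mathbb E[e^{\sum\zeta(t,j)}]\le e^{2(b+1)\sqrt T}$, so $\sum\zeta(t,j)\le2(b+1)\sqrt T+\ln(2/\delta)$ with probability at least $1-\delta/2$. Substituting into (5) completes the proof. □

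## 6 TOLL-HI WITH RANDOM GRIDS

For stochastic arrivals, no fixed precision suits every distribution. One could run Toll-HI on $\sqrt T$ estimated quantiles, but storing them would defeat the purpose. We instead round to random grids made of recent confidence values. The grids are renewed in every batch of rounds and are never stored.

***Ranks.*** Attach an independent uniform tag $\xi_t\in[0,1]$ to $Z_t$ to break ties. If $F$ is the distribution function of $Z_t$, then

$$U_t=F(Z_t-)+\xi_t\big(F(Z_t)-F(Z_t-)\big)$$

is uniform on $[0,1]$. Almost surely, the $U_t$ are ordered like the pairs $(Z_t,\xi_t)$ in lexicographic order, and $Z_t<\theta$ holds exactly when $U_t<F(\theta-)$. The algorithm only compares these values, so we may describe it in terms of $U_t$ even though $F$ is unknown.

***Two Copies.*** One copy of the algorithm handles the odd rounds, and another handles the even rounds. Each copy uses the ranks of the other's rounds as uniform random points, independent of its own data. A copy produces a uniform point of $[-6,1]$ by taking such a rank with probability $1/7$, and otherwise drawing a uniform number in $[-6,0)$ itself. Below we describe one copy, and "round" means one of its own rounds.

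***Parameters.*** Let

$$
L=\lceil4\ln T\rceil,\quad B=\Big\lceil\frac{\sqrt T}L\Big\rceil,\quad m_j=\frac B{20L}\Big(1-\frac1L\Big)^{j-1},\quad p_j=\frac{m_j}B,\quad\kappa=\frac1{104}.\tag{6}
$$

The layers are $j=1,\dots,J$, where $J$ is the last index with $m_J\ge L$. Thus $J=O(L^2)$, and $K=O(L)$ in Lemma 1. We may assume that $T$ exceeds a sufficiently large absolute constant.

The rounds are divided into batches of length $B$. For each batch $n\ge2$ and layer $j$, the *grid* $\Pi_{n,j}$ is a Poisson process of rate $m_j$ on $(-\infty,1]$. The set $\mathcal C_{n,j}$ of *new markers* is a Poisson process of rate $1$ on $[-6,1]$. All these processes are independent, and each marker has its own independent coins. For a round $t$ in batch $n$, define

$$
u_{t,1}=U_t,\qquad u_{t,j+1}=\max\{a\in\Pi_{n,j}:a\le u_{t,j}\}.\tag{7}
$$

**Algorithm 2: Toll-HI-Grid (one copy)**

```
1: Accept every local inference in batch 1.
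2: for each round t of each batch n ≥ 2 do
3:     for j = 1, ..., J, while the round is unclaimed do
4:         Offer the round, from right to left, to the markers w
           of layer j with u(t,j+1) < w ≤ u(t,j).
           An open marker claims it.
           A closed marker in C(n,j) claims it with probability p_j.
           Any other closed marker declines.
5:     end for
6:     If the round is claimed, offload and update the claimant's balance.
       Otherwise, accept the local inference.
7:     Collect tolls in every layer.
8: end for
```

As written, the algorithm refers to entire grids. The next lemma shows that it needs only two grid-dependent endpoints per marker.

**Lemma 4.** *Algorithm 2 has an implementation that always uses $O(L^3)$ words and $O(L^3)$ operations per round, and that makes the same decisions with probability $1-O(1/T)$.*

Proof. Fix a batch $n$. Let $\mathrm{next}_j(a)$ be the smallest point of $\Pi_{n,j}$ that is at least $a$, or $+\infty$ if there is none. Define $\alpha_1(a)=a$ and $\alpha_{j+1}(a)=\alpha_j(\mathrm{next}_j(a))$. Since $u_{t,j+1}\ge a$ is equivalent to $u_{t,j}\ge\mathrm{next}_j(a)$, induction shows that $u_{t,j}\ge a$ is equivalent to $U_t\ge\alpha_j(a)$. The condition in line 4 is therefore

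$$\alpha_j(w)\le U_t<\alpha_{j+1}(w).$$

We compute these endpoints during batch $n-1$. A marker of layer $j$ can claim a round of batch $n$ only if it is open at the start of batch $n-1$ or belongs to $\mathcal C_{n-1,j}\cup\mathcal C_{n,j}$, where $\mathcal C_{1,j}=\emptyset$. All other markers are discarded.

First generate the sets $\mathcal C_{n,j}$. Then generate the grids in the order $J,J-1,\dots,1$, one point at a time. Only the points in $[-6,1]$ matter, so each process consists of a Poisson number of uniform points. While grid $i$ is generated, a running minimum applies $\mathrm{next}_i$ to each endpoint that requires it.

The total number of points is Poisson with mean $7(J+\sum_jm_j)\le7(J+B/20)\le B/2$. If this number exceeds $B$, or if some $|\mathcal C_{n,j}|$ exceeds $L$, the implementation accepts all remaining inferences. By Chernoff bounds, this happens in some batch with probability at most $T(e^{-B/6}+Je^{13-L})=O(1/T)$. Otherwise, one point is generated per round, and at most $J(K+2L)=O(L^3)$ markers are stored. Each needs $O(1)$ words and operations per round.

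Finally, only $O(T)$ tags and artificial points are drawn. Truncating them to $O(\log T)$ bits therefore changes a comparison with probability $O(1/T)$. □

**Theorem 2.** *For stochastic arrivals with any distribution of confidence values, Toll-HI-Grid has*

$$R_T=O\big(\sqrt T\log^3T\big).$$

*It uses $O(\log^3T)$ words and $O(\log^3T)$ operations per round. All implied constants are absolute.*

Proof. The resource bounds are Lemma 4. The regret bound is proved in Appendix A. □

*Remark:* The identity (4) relied on nested intervals. With random grids, a marker's interval can straddle the boundary used in the comparison. The marker may then gain on one side and lose on the other, and a single balance cannot tell the sides apart. Memorylessness of the Poisson process resolves this difficulty. Given that a marker claims a round, the law of the grid point to which the round would have been rounded depends only on the marker's site. All rounds claimed by one marker therefore receive the same expected weight in the analysis.

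## 7 A LOWER BOUND FOR STATE-AWARE ADVERSARIES

An $S$-bit algorithm knows $t$ and is in one of $2^S$ states between rounds. Its offloading probability is a function of $t$, the state, and $Z_t$. A *state-aware* adversary chooses $f_t$ after seeing the state, but before the sample is drawn.

**Theorem 3.** *Let $n=6(S+1)$, let the $Z_t$ be i.i.d. uniform on $\{1,\dots,n\}$, and let $\Lambda_t=1/2$. For every $S$-bit algorithm, even with full feedback, some state-aware adversary forces*

$$R_T\ge\frac T{192(S+1)}.$$

Proof. For $v\in\{0,1\}^n$, define $q_v(i)=(n-i+v_i)/n$. This function is nonincreasing and takes values in $[0,1]$, so it is the offloading probability of a random threshold.

Fix $q:\{1,\dots,n\}\to[0,1]$ and draw $v$ uniformly. For each $i$, at least one value of $v_i$ gives $|q_v(i)-q(i)|\ge1/(2n)$. By Hoeffding's inequality, this holds for at least $n/4$ indices, except with probability $e^{-n/8}$. In that case,

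$$
\frac1n\sum_{i=1}^n|q_v(i)-q(i)|\ge\frac1{8n}.\tag{8}
$$

In a given round the algorithm has at most $2^S$ offloading rules $q$, and $2^Se^{-n/8}\le1/2$. By averaging, there is a $v$ for which, in at least $T/2$ rounds, (8) holds for all of these rules.

Let $q_t$ be the rule in use in round $t$. The adversary sets $\Phi_t=\mathbb 1(q_v(Z_t)>q_t(Z_t))$. The expected regret against the random threshold is then $\frac12\sum_t\mathbb E|q_v(Z_t)-q_t(Z_t)|\ge T/(32n)$. Some fixed threshold does at least as well. □

Thus $\tilde O(\sqrt T)$ regret against a state-aware adversary requires $\tilde\Omega(\sqrt T)$ bits. The usual round-by-round analysis of Hedge remains valid against such an adversary, and no analysis with that property can yield Theorem 1 or 2.

## 8 CONCLUSION

Near-optimal regret for the HIL problem is compatible with polylogarithmic memory and time per round. This holds with feedback only on offloaded samples, with oblivious adversarial losses, and with no condition on the distribution of the confidence values. We have not determined the optimal logarithmic factors. The constants of Toll-HI are small, but Theorem 2 is an asymptotic result whose parameters are not tuned for practical horizons. It remains open whether the same guarantees are possible for a device that must commit to a single threshold before seeing each confidence value.

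## A PROOF OF THEOREM 2

Expected regret against a fixed threshold is additive over the two copies. The failure event of Lemma 4 costs $O(1)$, the first batch costs at most $B$ per copy, and rounding the gains costs at most $\sqrt T$. It therefore suffices to analyze one copy of Algorithm 2 as written, from batch 2 onward, against a fixed threshold $\theta\in[0,1]$ on the ranks.

We use the Mecke equation [9, Theorem 4.1]. For a Poisson process $\Pi$ with diffuse $\sigma$-finite intensity $\mu$ and a nonnegative measurable function $H$,

$$
\mathbb E\sum_{a\in\Pi}H(a,\Pi)=\int\mathbb E\big[H(a,\Pi\cup\{a\})\big]\,\mu(da).\tag{9}
$$

It extends to integrable $H$ by taking positive and negative parts. It also applies to points that carry independent coins, since such marked points again form a Poisson process.

Let $\mathcal T_j$ be the set of rounds that enter layer $j$, and let $\mathcal T_{J+1}$ be the set of rounds that pass all layers unclaimed. The regret to be bounded equals

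$$
\sum_{t\in\mathcal T_{J+1}}y_t-\sum_{t\in\mathcal T_1}y_t\,\mathbb 1(U_t\ge\theta).\tag{10}
$$

We interpolate between these two sums. Let $\sigma(s)=1/(1+e^{-s})$, let $E$ be an exponential variable with mean $1$, and for $1\le j\le J+1$ define

$$
s_j(u)=2L+\frac{m_j}2(u-\theta),\qquad\psi_j(u)=\sigma(s_j(u)),\qquad\varphi_j(u)=\mathbb E\big[\psi_j(u-E/m_j)\big],
$$

$$
V_j=\mathbb E\sum_{t\in\mathcal T_j}y_t\,\varphi_j(u_{t,j}).
$$

Since $\mathbb E[e^{E/2}]=2$, Jensen's inequality gives $\varphi_j\ge1/(1+2e^{-s_j})$. Hence

$$
\sigma(s_j-1)\le\varphi_j\le\sigma(s_j).\tag{11}
$$

The positions (7) are defined for all $j$, whether or not the round is claimed. For a fixed round, the decrements $u_{t,i}-u_{t,i+1}$ are independent exponentials with rates $m_i$. Using $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$ and $\sum_{i\le j}m_j/m_i\le L$, we obtain

$$
\mathbb E\big[e^{m_j(U_t-u_{t,j+1})/2}\big]=\prod_{i\le j}\Big(1-\frac{m_j}{2m_i}\Big)^{-1}\le e^L.\tag{12}
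$$

**Lemma 5.** *The expectation of (10) is at most $V_{J+1}-V_1+O(L^3\sqrt T)$.*

Proof. By (11), $|\varphi_1(u)-\mathbb 1(u\ge\theta)|\le e^{-L}$ outside the interval $[\theta-6L/m_1,\theta]$. Since $U_t$ is uniform, $V_1$ differs from the mean of the second sum in (10) by at most $T(6L/m_1+e^{-L})=O(L^3\sqrt T)$.

Next, $U_t-\theta\ge-1$ and $m_{J+1}<L\le m_J$ give

$$s_{J+1}(u_{t,J+1})\ge\tfrac32L-\tfrac12m_J(U_t-u_{t,J+1}).$$

By (11), $1-\varphi_{J+1}\le e^{1-s_{J+1}}$. Thus (12) gives $\mathbb E[1-\varphi_{J+1}(u_{t,J+1})]\le e^{1-L/2}\le e/T^2$. So $V_{J+1}$ differs from the mean of the first sum in (10) by $O(1)$. □

It remains to bound $V_{j+1}-V_j$. Fix $j\le J$ for the rest of the proof, and define

$$h(u)=\big(\varphi_{j+1}(u)-\psi_j(u)\big)\,\mathbb 1(|s_j(u)|\le L).$$

**Lemma 6.** *The function $h$ takes values in $[0,1]$, vanishes outside $[-6,1]$, and satisfies $|\varphi_{j+1}-\psi_j-h|\le e^{3-L}$ everywhere. Further, for every $w$,*

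$$
m_j\int_{-\infty}^wh(a)\,da\le\min\big(6,\ \varphi_j(w)/\kappa\big).\tag{13}
$$

Proof. The set $\{|s_j|\le L\}$ is the interval $[\theta-6L/m_j,\ \theta-2L/m_j]$. It lies in $[-6,1]$ because $m_j\ge L$. By (6), $s_{j+1}=(1-1/L)s_j+2$. Applying (11) gives three cases.

– If $s_j>L$, then both $\varphi_{j+1}$ and $\psi_j$ lie in $[1-e^{-L},1]$.

– If $s_j<-L$, then both lie in $[0,e^{3-L}]$.

– If $|s_j|\le L$, then $s_j+1\le s_{j+1}\le s_j+3$, so $0\le h\le\sigma(s_j+3)-\sigma(s_j)$.

This proves everything except (13). With $s=s_j(w)$, a change of variables gives

$$m_j\int_{-\infty}^wh(a)\,da\le2\int_{-\infty}^s\big(\sigma(z+3)-\sigma(z)\big)\,dz=2\int_0^3\sigma(s+z)\,dz.$$

The last expression is at most $6$. Since $\sigma(s+z)\le e^{z+1}\sigma(s-1)$, it is also at most $2(e^4-e)\sigma(s-1)\le104\,\varphi_j(w)$. □

We now apply Section 4 to layer $j$, whose markers are the points of $\bigcup_n\mathcal C_{n,j}$. Call the data of this copy, together with all randomness of the layers before $j$, the *input*. The input determines $\mathcal T_j$ and the positions $u_{t,j}$, and it is independent of the randomness of layer $j$.

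Say that a round $t\in\mathcal T_j$ *reaches* a site $a$ if $u_{t,j+1}\le a\le u_{t,j}$ and no marker strictly to the right of $a$ claims it. Almost surely no marker lies on a grid point, so the rounds reaching a marker are exactly those offered to it.

**Lemma 7.** *The histories of the markers to the right of $a$, the set of rounds reaching $a$, and the ledger of $a$ are determined by the input and by the grid points and markers of layer $j$, with their coins, that lie strictly to the right of $a$.*

Proof. Whether a marker $w$ is offered round $t$ depends only on the input, the grid points in $[w,u_{t,j}]$, and the claims made to the right of $w$. Its charge depends only on the payments made to its right. Induction on time, and from right to left within a round, proves the claim about histories. For $a\le u_{t,j}$, the condition $u_{t,j+1}\le a$ says that the current grid has no point in $(a,u_{t,j}]$. The other two claims follow. □

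The next lemma replaces the identity (4).

**Lemma 8.** *We have*

$$
V_{j+1}-V_j\le m_j\int h(a)\,\mathbb E[Y(a)]\,da-\mathbb E\sum_w\varphi_j(w)G(w)+Te^{3-L}.
$$

Proof. Given the input, $u_{t,j+1}$ is distributed as $u_{t,j}-E/m_j$. Therefore

$$V_j=\mathbb E\sum_{t\in\mathcal T_j}y_t\,\psi_j(u_{t,j+1}).$$

We split this sum according to which marker, if any, claims the round. Condition on the input and on all markers of layer $j$ with their coins. Fix a marker $w$ and a round $t$ of batch $n$. By the proof of Lemma 7, the event that $w$ claims $t$ depends only on the grids restricted to $[w,1]$. On this event, $u_{t,j+1}$ is the largest point of $\Pi_{n,j}$ below $w$. That point is independent of the restricted grids and is distributed as $w-E/m_j$. So the conditional mean of $\psi_j(u_{t,j+1})$, given the claim, is $\varphi_j(w)$. Summing over $w$ and $t$ yields

$$V_j=\mathbb E\sum_w\varphi_j(w)G(w)+\mathbb E\sum_{t\in\mathcal T_{j+1}}y_t\,\psi_j(u_{t,j+1}).$$

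By Lemma 6,

$$V_{j+1}-V_j\le\mathbb E\sum_{t\in\mathcal T_{j+1}}y_t\,h(u_{t,j+1})-\mathbb E\sum_w\varphi_j(w)G(w)+Te^{3-L}.$$

Let $Y^{(n)}(a)$ be the part of $Y(a)$ that comes from batch $n$. A round of batch $n$ belongs to $\mathcal T_{j+1}$ and has $u_{t,j+1}=a$ exactly when $a\in\Pi_{n,j}$ and the round reaches $a$. The first sum on the right therefore equals $\sum_n\sum_{a\in\Pi_{n,j}}h(a)Y^{(n)}(a)$. By Lemma 7, adding a grid point at $a$ does not change $Y^{(n)}(a)$. Hence (9) shows that the mean of this sum is $m_j\int h(a)\,\mathbb E[Y(a)]\,da$. □

A given site almost surely never carries a marker, so we cannot bound its lasting rounds as in Theorem 1. We bound their average over sites instead. If this average were large, more markers would survive to the end than Lemma 1 allows.

**Lemma 9.** *We have $m_j\int_{-6}^1\mathbb E[\ell(a)]\,da\le17LKB+1$.*

Proof. Let $\ell^{(n)}(a)$ count the lasting rounds of $a$ that lie in batch $n$. Suppose that we add to $\mathcal C_{n,j}$ a marker at $a$ with fresh coins. By Lemma 7, the ledger of $a$ is unchanged. If the new marker's coin succeeds in any lasting round of batch $n$, then it claims that round, and by Lemma 3(ii) it is open at the end. Given everything except its coins, this has probability at least $1-e^{-p_j\ell^{(n)}(a)}$. At most $K$ markers are open at the end, so (9) gives

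$$
\sum_n\int_{-6}^1\mathbb E\big[1-e^{-p_j\ell^{(n)}(a)}\big]\,da\le K.\tag{14}
$$

To linearize (14), cover $[0,1]$ by consecutive cells of length $4L/m_j$. Let $\mathcal E$ be the event that both of the following hold:

– $U_t-u_{t,j+1}\le4L/m_j$ for every round $t$;

– in every batch, each cell contains at most $8LB/m_j$ of the ranks $U_t$.

By (12) and Markov's inequality, the first condition fails with probability at most $Te^{-L}$. The count in one cell and one batch is binomial with mean at most $\mu=4LB/m_j\ge4L$, so it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le e^{-L}$. There are at most $T$ pairs of a cell and a batch. Hence $\mathbb P(\mathcal E^c)\le2T^{-3}$.

On $\mathcal E$, a round that reaches $a$ has $U_t\in[a,a+4L/m_j]$, and this interval is covered by two cells. Thus $p_j\ell^{(n)}(a)\le16L$ for all $a$ and $n$. For $0\le z\le16L$, we have $1-e^{-z}\ge z/(1+z)\ge z/(17L)$. Since $m_j=Bp_j$, inequality (14) gives

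$$m_j\int_{-6}^1\mathbb E\big[\ell(a)\mathbb 1(\mathcal E)\big]\,da\le17LKB.$$

The complement of $\mathcal E$ contributes at most $7m_jT\cdot2T^{-3}\le1$. □

We can now cancel the tolls. By (3), (13), and Lemma 2, on every sample path,

$$
\begin{aligned}
m_j\int h(a)D(a)\,da&\le6\tau T+\kappa\sum_wP(w)\,m_j\int_{-\infty}^wh(a)\,da\\
&\le6\tau T+\sum_w\varphi_j(w)P(w)\\
&\le6\sqrt T+\sum_w\varphi_j(w)G(w)+\sum_wQ(w).
\end{aligned}\tag{15}
$$

A probe in round $t$ of batch $n$ requires a marker of $\mathcal C_{n,j}$ in $(u_{t,j+1},u_{t,j}]$ whose coin succeeds. This interval has mean length $1/m_j$ and is independent of those markers and coins. Therefore

$$
\mathbb E\sum_wQ(w)\le Tp_j/m_j=T/B.\tag{16}
$$

Substitute $Y(a)\le D(a)+\ell(a)$ from Lemma 3(i) into Lemma 8, and use $0\le h\le1$. By (15), (16), and Lemma 9,

$$V_{j+1}-V_j\le6\sqrt T+\frac TB+17LKB+1+Te^{3-L}=O(L\sqrt T),$$

because $K=O(L)$ and $B=\Theta(\sqrt T/L)$. Summing over the $J=O(L^2)$ layers and applying Lemma 5 bounds the expectation of (10) by $O(L^3\sqrt T)$, uniformly in $\theta$. This proves Theorem 2. □
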